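# The Price of Local Confidence Regions in Bandit Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence single-linkage clustering of $M$ Gaussian arms with means in $\mathbb R^d$. The known order-optimal algorithms stop on a likelihood ratio that couples all the arms and is expensive to evaluate. We ask what is lost if the stopping rule may only combine confidence regions on at most $q$ arms each. Confidence balls, confidence bounds on distances, and comparisons of two distances correspond to $q=1,2,4$. We find the exact asymptotic sample complexity of this class and compare it with the unrestricted optimum. On the line, the ratio is bounded by an absolute constant. For fixed $d\ge3$ and fixed $q$, its worst case is $\Theta(M^{2/3})$. For general $q$, it is $O_d(\min\{M^{2/3},M/q\})$, and a single two-cluster instance attains this bound for all $q$ up to a factor $M^{O(1/d)}$. In large fixed dimension, tests on $M^{1/3}$ arms are therefore essentially no better in the worst case than confidence balls, and order-optimality requires tests on $M^{1-O(1/d)}$ arms. The lower bounds allow any sampling rule, regions of any shape, and unlimited computation.

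**Index Terms.** Multi-armed bandit, single linkage, confidence regions, stopping rules, sample complexity.

## I. Introduction

Many grouping tasks involve items that can only be observed through repeated noisy measurements, such as users who rate products. In Bandit Online Clustering (BOC), each item is an arm. The learner chooses which arm to measure next and must return the correct groups with probability at least $1-\delta$.

Chandran, Reddy and Bhashyam [1] study the version in which the target is the single-linkage (SLINK) clustering of the arm means. They prove an asymptotic lower bound $T^*(\mu)\log(1/\delta)$, and their tracking algorithm ATBOC is within a factor of two of it for Gaussian arms. ATBOC stops on a generalized likelihood ratio (GLR), which they evaluate through exponentially many nonconvex programs. They also give two cheaper, gap-based algorithms. LUCBBOC still stops on the GLR. BOC-ELIM stops on confidence intervals, but is restricted to $d=1$.

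The natural next step is a gap-based stopping rule for vector observations. It looks plausible, because SLINK is determined by comparisons between two distances, and each comparison involves at most four arms. We show that every such rule loses a polynomial factor when $d\ge3$, and we determine the exponent.

### A. Related Work

Characteristic times and tracking go back to [3]. BOC with identical means inside each cluster is treated in [4], [5]. For SLINK, the follow-up [2] comes arbitrarily close to the optimal slope on compact parameter sets. It simplifies the sampling rule and retains the global GLR.

Per-arm confidence intervals are optimal up to logarithmic factors for selecting the top arms [7] and for matroids [8]. The latter case includes spanning trees when the *edges* are sampled. They also underlie the MaxGap algorithms [6], which solve our problem for $d=1$ and $K=2$.

The closest negative results concern sums of means. Chen et al. [9] observe that per-arm bounds lose a factor $\Omega(M)$ when comparing the total means of two large sets. Kaufmann and Koolen [10] quantify the same effect for linear functions. They also introduce the *rank* of a problem, which counts the arms needed to describe each piece of the alternative set. In these examples, a sum over many arms is part of the question. SLINK contains no such sum, and we know of no earlier separation for it.

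Our comparison is analogous to that between integral and fractional certificate complexity [11], [12]. The constructions borrow struts and equilibrium stresses from rigidity theory [13], Gallager's codes [14], the three-dimensional wiring idea of Kolmogorov and Barzdin [15], routing by matchings [16], the trigonometric moment curve [17], and the sharing pattern of a butterfly network.

### B. Our Contributions

- We define $q$-local algorithms and show that their optimal asymptotic slope is an explicit quantity $T_q(\mu)$, with $T_M=T^*$ (Theorem 1).
- We prove that $T_q/T^*\le\min\{C_dM^{2/3},M/q\}$ on every instance, and that $T_1/T^*=O(1)$ on the line (Theorem 2).
- We construct instances in $\mathbb R^3$ with $T_1/T^*=\Omega(M^{2/3})$ (Theorem 3).
- We construct instances in fixed dimension that match the upper bound for all $q$ at once, up to a factor $M^{O(1/d)}$ (Theorem 4).

### C. Paper Organization and Notation

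Section II gives the model. Section III characterizes the sample complexity of local algorithms, Section IV bounds their loss, and Section V presents the matching instances. Section VI concludes, and the appendices contain the proofs.

We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the standard basis vectors. For $n\in\mathbb R_+^M$, we put $|n|=\sum_m n_m$.

## II. System Model and Preliminaries

### A. Clustering problem setup

Arm $m$ produces i.i.d. samples from $\mathcal N(\mu_m,I_d)$. The number of clusters $K\in\{2,\dots,M-1\}$ is known. The learner samples one arm per step, and $N_m(t)$ counts the pulls of arm $m$ up to time $t$.

### B. Cluster distances and alternatives

Let $c$ be a partition of $[M]$ into $K$ clusters, and let $\lambda\in\mathbb R^{d\times M}$. Then $d_{\rm INTER}(\lambda,c)$ is the least distance between arms in different clusters. A *cut* divides one cluster into two nonempty parts, and its width is the least distance between these parts. The largest width of a cut is $d_{\rm INTRA}(\lambda,c)$.

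An *instance* is a matrix $\mu$ with $d_{\rm INTRA}(\mu,c)<d_{\rm INTER}(\mu,c)$ for some $c$. This $c$ is the SLINK clustering $\mathcal C(\mu)$. No other partition into $K$ parts satisfies even the weak inequality, since one of the two partitions would refine the other. Put

$$\mathrm{Alt}(\mu)=\{\lambda:\ d_{\rm INTRA}(\lambda,\mathcal C(\mu))\ge d_{\rm INTER}(\lambda,\mathcal C(\mu))\}.$$

The *strict* alternatives, for which this inequality is strict, are dense in $\mathrm{Alt}(\mu)$. To see this, take a widest cut and a closest inter-cluster pair $(a,b)$, with $b$ outside the cluster being cut. Move $b$ slightly towards $a$. If the two coincide, perturb that cluster's arms to be distinct and keep $b$ on top of $a$.

### C. Local algorithms and performance metric

**Definition 1.** An algorithm with confidence parameter $\delta$ is *$q$-local* if it stops almost surely on every instance and, at its stopping time $\tau_\delta$, returns a partition $\hat c$ and regions $\mathcal R_S\subseteq\mathbb R^{d\times S}$, one for each $S\subseteq[M]$ with $|S|\le q$, such that:

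1. for every $\lambda\in\mathbb R^{d\times M}$, $\ \mathbb P_\lambda(\tau_\delta<\infty,\ \lambda_S\notin\mathcal R_S\text{ for some }S)\le\delta$;
2. every $\lambda$ with $\lambda_S\in\mathcal R_S$ for all $S$ satisfies $d_{\rm INTRA}(\lambda,\hat c)\le d_{\rm INTER}(\lambda,\hat c)$.

In words, the algorithm stops only when its regions force its answer. It therefore errs with probability at most $\delta$. Each region may depend on all the data, and unused regions may be the whole space.

For $n\in\mathbb R_+^M$, define the seminorm

$$\|x\|_{n,q}^2=\max_{|S|\le q}\sum_{m\in S}n_m\|x_m\|^2 .$$

Call $n$ *$q$-feasible* if $\|\lambda-\mu\|_{n,q}\ge1$ for all $\lambda\in\mathrm{Alt}(\mu)$. Set

$$H_q(\mu)=\inf\{|n|:\ n\text{ is $q$-feasible}\},\qquad T_q(\mu)=2H_q(\mu).$$

By homogeneity, $T_M$ is the characteristic time $T^*$ of [1]. Comparing the largest term, the $q$ largest terms and the full sum gives

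$$T^*\le T_q\le T_1\le qT_q,\qquad T_q\le (M/q)\,T^*.\tag{1}$$

## III. Lower Bound

**Theorem 1.** For every instance $\mu$, every family of $q$-local algorithms indexed by $\delta$ satisfies

$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\ge T_q(\mu).$$

There is a family of $q$-local algorithms for which this ratio converges to $T_q(\mu)$ on every instance.

*Proof:* See Appendix A.

The change of measure alters only the arms of the region that excludes a given alternative. The case $q=M$ shows that $T^*$ is attained, so $T_q/T^*$ is exactly the asymptotic price of locality.

## IV. Local Algorithms and Their Performance

**Theorem 2.** There are constants $C_d$, depending only on $d$, such that for all $K$, all $q\in[M]$ and all instances in $\mathbb R^{d\times M}$,

$$T_q(\mu)\le\min\{C_dM^{2/3},\ M/q\}\;T^*(\mu).$$

For $d=1$, we have $T_1(\mu)\le C\,T^*(\mu)$ with an absolute constant $C$.

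*Proof:* See Appendix B.

Confidence balls can certify each edge of a minimum spanning tree separately. This is expensive only if many edges are nearly critical. In that case many small groups of arms can be pushed away from their surroundings, which makes $T^*$ large as well.

**Remark 1.** LUCBBOC stops on the global GLR, so locality does not restrict it. Its sampling rule has a separate limitation. Suppose that $M>K(K+1)$ and that all pairwise distances are distinct, and fix the sample stream of each arm. After an almost surely finite time independent of $\delta$, the empirical distances are ordered like the true ones. From then on, the rule proposes only the closest pairs between clusters and the bottleneck pairs inside clusters. These involve at most $K(K+1)$ arms.

Some arm thus receives only its $O(\sqrt t)$ forced pulls. Moving it onto another cluster shows that the GLR is $O(\sqrt t)$. Since the threshold is at least $2\log(1/\delta)$, we get $\tau_\delta=\Omega(\log^2(1/\delta))$ almost surely.

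## V. Hard Instances and Their Sample Complexity

### A. Main results

**Theorem 3.** There is $c>0$ such that, for all $d\ge3$ and all sufficiently large $M$, some instance with $K=2$ satisfies

$$T_q(\mu)\ge c\,\frac{M^{2/3}}{q}\;T^*(\mu)\qquad\text{for all }q\in[M].$$

*Proof:* See Appendix D.

In this instance, the only cuts that can be opened cheaply are the nonzero words of a linear code. Each such word involves a constant fraction of the structure, so pooled evidence excludes it with few samples. However, some word avoids any small set of accurately measured arms.

Theorem 3 leaves room for a gain proportional to $q$. The next result rules this out.

**Theorem 4.** Let $k\ge13$ be an integer and $d\ge3k+6$. For all sufficiently large $M$, some instance with $K=2$ satisfies

$$T_q(\mu)\ge M^{-13/k}\min\{M^{2/3},\ M/q\}\;T^*(\mu)\qquad\text{for all }q\in[M].$$

*Proof:* See Appendix E.

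Here there are about $M^{2/3}$ cheap cuts. Each forces an average displacement of one common set of $M^{1-O(1/k)}$ arms. The displacement can be steered around any small subset of these arms, so only a test on many of them detects it cheaply.

### B. Frames

Both constructions pass through a linear model. A *frame* in $\mathbb R^{d_0}$ is a finite family of labelled points $p_v$, which may coincide. Some pairs $uv$ are designated as *struts*, each with a *demand* $s_{uv}\in\{0,1\}$. Endpoints of struts are called *joints*. We require:

- **(F1)** The points of each label are connected by steps of length at most $1/2$.
- **(F2)** Points with different labels are at distance at least $1$. Such a pair at distance exactly $1$ is a *contact*, and every strut is a contact.
- **(F3)** The struts of demand $1$ connect all the labels.

A frame is *plain* if every contact is a strut of demand $1$. It is *alternating* if the joints are divided into even and odd ones, every contact consists of an even and an odd joint, and each odd joint lies on exactly two struts, of equal demand.

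A *split* is a nonconstant map $\sigma$ from labels to $\{0,1\}$. A strut is *active* if $\sigma$ differs on its two labels. A *$t$-motion* assigns vectors $y_v\in\mathbb R^{d_0}$ to the joints so that, for some split,

$$\langle y_v-y_u,\ p_v-p_u\rangle\ge s_{uv}-t\qquad\text{on every active strut }uv.\tag{2}$$

**Lemma 1.** Consider a frame with at most $M-2$ points. Suppose that it is plain and $d\ge d_0$, or alternating and $d\ge d_0+4$. There are instances $\mu^\Lambda\in\mathbb R^{d\times M}$ with $K=2$ that have the following properties.

(a) Let $t\in(0,1]$ and $w\ge0$. If every $t$-motion has $\sum_vw_v\|y_v\|^2\ge1$, then $H_M(\mu^\Lambda)\le|w|+1+32/t^2$ for all large $\Lambda$.

(b) Let $Q,X>0$. Suppose that for every $n\ge0$ with $|n|\le Q$, some $0$-motion has $\max_v\|y_v\|\le X$ and $\|y\|_{n,q}^2\le1/2$. Then $H_q(\mu^\Lambda)\ge Q$ for all large $\Lambda$.

*Proof:* See Appendix C.

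## VI. Conclusion and Future Directions

Stopping on confidence intervals can be order-optimal for SLINK on the line. In fixed dimension $d\ge3$, stopping on any bounded number of arms at a time costs a worst-case factor $\Theta(M^{2/3})$. In large fixed dimension, the cost for general $q$ is essentially $\min\{M^{2/3},M/q\}$. A nearly global statistic, such as the one in [1], is therefore needed by algorithms that certify their answer with confidence regions.

We have not determined the price in the plane, or its exact dependence on growing $q$ in small dimensions. Our instances also have a very small relative margin between $d_{\rm INTRA}$ and $d_{\rm INTER}$. It would be useful to know the price as a function of that margin.

## References

[1] G. D. Chandran, K. S. Reddy, and S. Bhashyam, "Online clustering of data sequences with bandit information," arXiv:2501.11421.

[2] G. D. Chandran, K. S. Reddy, and S. Bhashyam, "Efficient clustering in stochastic bandits," arXiv:2601.09162.

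[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[4] J. Yang, Z. Zhong, and V. Y. F. Tan, "Optimal clustering with bandit feedback," *JMLR*, 2024.

[5] V. Thuot, A. Carpentier, C. Giraud, and N. Verzelen, "Active clustering with bandit feedback," arXiv:2406.11485.

[6] S. Katariya, A. Tripathy, and R. Nowak, "MaxGap bandit: Adaptive algorithms for approximate ranking," *NeurIPS*, 2019.

[7] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," *ICML*, 2012.

[8] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, "Combinatorial pure exploration of multi-armed bandits," *NeurIPS*, 2014.

[9] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," *COLT*, 2017.

[10] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *JMLR*, 2021.

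[11] S. Aaronson, "Quantum certificate complexity," *J. Comput. Syst. Sci.*, 2008.

[12] J. Gilmer, M. Saks, and S. Srinivasan, "Composition limits and separating examples for some Boolean function complexity measures," *Combinatorica*, 2016.

[13] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, 1981.

[14] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[15] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, 1967.

[16] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, 1994.

[17] D. Gale, "Neighborly and cyclic polytopes," *Proc. Sympos. Pure Math.*, vol. 7, 1963.

## Appendix A. Proof of Theorem 1

Put $L=\log(1/\delta)$.

**Lower bound.** Fix $h<H_q(\mu)$. Every $n$ with $|n|\le h$ admits a strict alternative $\lambda$ with $\|\lambda-\mu\|_{n,q}<1$. By compactness, there are $\eta>0$ and a finite set $\mathcal F$ of strict alternatives such that each such $n$ has some $\lambda\in\mathcal F$ with $\|\lambda-\mu\|^2_{n,q}\le1-2\eta$.

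Suppose that $\tau_\delta\le2hL$ and the answer is correct. Apply the previous statement to $n=N(\tau_\delta)/(2L)$. Some region must exclude the resulting $\lambda$, so one of the finitely many events

$$E_{\lambda,S}=\Big\{\tau_\delta\le2hL,\ \ \lambda_S\notin\mathcal R_S,\ \ \tfrac12\sum_{m\in S}N_m(\tau_\delta)\|\lambda_m-\mu_m\|^2\le(1-2\eta)L\Big\}$$

occurs. Let $\lambda'$ agree with $\lambda$ on $S$ and with $\mu$ elsewhere. Then $\mathbb P_{\lambda'}(E_{\lambda,S})\le\delta$.

Under $\mu$, the log-likelihood ratio of $\mu$ to $\lambda'$ equals $\frac12\sum_{m\in S}N_m(t)\|\lambda_m-\mu_m\|^2$ plus a martingale. At time $\tau_\delta\wedge\lfloor2hL\rfloor$, this martingale has variance $O(L)$. A change of measure and Chebyshev's inequality give

$$\mathbb P_\mu(E_{\lambda,S})\le e^{(1-\eta)L}\delta+O(1/(\eta^2L))\to0 .$$

Hence $\mathbb P_\mu(\tau_\delta\le2hL)\to0$. Now let $h\uparrow H_q(\mu)$.

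**Attainment.** We explore and then verify, as in [9]. Round $j\ge1$ draws $N_m\ge1$ fresh samples from arm $m$, with empirical mean $\hat\mu_m$, and sets

$$\mathcal R_S=\Big\{\lambda_S:\sum_{m\in S}N_m\|\lambda_m-\hat\mu_m\|^2\le\beta_j\Big\},\qquad \beta_j=\Big(\sqrt{Md}+\sqrt{2\log(2^j/\delta)}\Big)^2 .$$

The algorithm stops if condition 2 of Definition 1 holds for some partition. Gaussian concentration gives $\|\hat\mu-\mu\|_{N,M}^2\le\beta_j$ except with probability $2^{-j}\delta$, which proves condition 1.

Before round 1, sample each arm $\lceil\sqrt L\rceil$ times, obtaining means $\tilde\mu$. Choose a rational $n$ that is $q$-feasible for $\tilde\mu$ and has $|n|\le H_q(\tilde\mu)+1/L$. Skip round 1 if $\tilde\mu$ is not an instance or $|n|>\log L$. Otherwise use $N_m=1+\lceil(1+L^{-1/8})^2\beta_1n_m\rceil$. Every later round uses $N_m=2^j\lceil L\rceil$.

With probability $1-O(1/L)$, we have $\max_m\|\tilde\mu_m-\mu_m\|\le L^{-1/5}$ and, in round 1, $\|\hat\mu-\mu\|_{N,M}\le L^{1/4}$. On this event, for large $L$, we have $\mathrm{Alt}(\tilde\mu)=\mathrm{Alt}(\mu)$. The triangle inequality gives $|n|\le H_q(\mu)+o(1)$ and, for every alternative $\lambda$,

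$$\|\lambda-\hat\mu\|_{N,q}\ge(1+L^{-1/8})(1-O(L^{-1/5}))\sqrt{\beta_1}-L^{1/4}>\sqrt{\beta_1}.$$

The algorithm then stops in round 1, after at most $(T_q(\mu)+o(1))L$ samples.

Round 1 never costs more than $O(L\log L)$. Every alternative moves some arm by at least a quarter of $d_{\rm INTER}-d_{\rm INTRA}$. So for $j\ge j_0(\mu)$, all alternatives satisfy $\|\lambda-\mu\|^2_{N,q}>4\beta_j$, and round $j$ stops with probability at least $1-2^{-j}$. Once reached, the later rounds therefore have expected cost $O(L)$. The exceptional event contributes $o(L)$. ∎

## Appendix B. Proof of Theorem 2

By (1), it suffices to bound $H_1$. Write $D=d_{\rm INTER}$, $g=d_{\rm INTRA}$ and $\Delta=D-g$. Let $(a_0,b_0)$ be a closest inter-cluster pair. Fix an $M$-feasible $n$ and put $W=|n|$. We use two observations.

- A perturbation that fixes $a_0,b_0$ and opens a cut of width at least $D$ is an alternative.
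- Suppose that $J$ alternatives move each arm by at most $r$, and each arm is moved by at most $\kappa$ of them. Summing their constraints gives $W\ge J/(\kappa r^2)$.

Let $\kappa=9^d$. A ball of radius $2D$ contains at most $\kappa$ points at mutual distance at least $D/2$. Constants $c_d,C_d>0$ may change from line to line.

**Step 1: Single arms.** Let $b$ be the arm nearest to $a$ outside the cluster of $a$. Denote their distance by $\ell$ and put $\gamma_a=\ell-g$. We claim that

$$n_a\ge\frac1{4\gamma_a^2},\qquad\text{and hence}\qquad W\ge\frac1{4\Delta^2}\ge\frac1{4D^2}.\tag{3}$$

Move $a$ to $(1-t)\mu_a+t\mu_b$, where $1-t=g^2/\ell^2$. The displacement is $(\ell^2-g^2)/\ell\le2\gamma_a$, and the new distance to $b$ is $g^2/\ell\le g$.

Take a cut of width $g$. If $a$ lies on one side and $j$ on the other, their new squared distance is

$$(1-t)\|\mu_j-\mu_a\|^2+t\|\mu_j-\mu_b\|^2-t(1-t)\ell^2\ \ge\ g^2-tg^2=(g^2/\ell)^2 .$$

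All other distances across the cut are unchanged. The result is an alternative, which proves (3).

**Step 2: A certificate.** Take a minimum spanning tree of each cluster. Give each edge $e$ the slack $s_e=D-\text{length}(e)\ge\Delta$. Let $r_m$ be a quarter of the minimum of $\gamma_m$ and the slacks at $m$.

Suppose that every arm $m$ moves by less than $r_m$. Tree edges stay shorter than $D-\Delta/2$. An inter-cluster distance $\ell$ stays above $(\ell+g)/2\ge D-\Delta/2$. Thus $(r_m^{-2})_m$ is $1$-feasible, and (3) gives

$$H_1\le64W+32\sum_es_e^{-2}.\tag{4}$$

**Step 3: Large slacks.** Call an arm *inner* if its cluster has at least two arms, and let $M_0$ be the number of inner arms. If $J$ inner arms are at mutual distance at least $D/2$, then

$$W\ge c_dJ/D^2.\tag{5}$$

Indeed, each of them can be isolated by pushing the nearby arms of its cluster radially out to distance $D$. Every arm is moved by at most $\kappa$ of these perturbations, so all but $2\kappa$ are alternatives. This proves (5) for $J\ge4\kappa$, and (3) covers smaller $J$.

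Now let the $J$ arms form a maximal such set. Every cluster then has diameter at most $2JD$. Moving one inner arm other than $a_0,b_0$ by $3JD$ gives an alternative. Together with (3) for $a_0,b_0$, this yields $W\ge M_0/(9J^2D^2)$. Combining with (5), we get $W\ge c_dM_0^{1/3}/D^2$.

The edges with $s_e>D/2$ therefore contribute at most $4M_0/D^2\le C_dM^{2/3}W$ to the sum in (4).

**Step 4: Small slacks.** Order the slacks as $s_1\le s_2\le\cdots$, and suppose $s=s_j\le D/2$. We claim that

$$W\ge c_d\,j^3/(M^2s^2).\tag{6}$$

By (3), we may assume $j\ge8\kappa$. Deleting the $j$ longest edges leaves at least $j$ components that are proper subsets of their clusters. By the cycle property of minimum spanning trees, these are at mutual distance at least $D-s\ge D/2$. Put $\ell=2M/j$. If $\ell s>D$, then (5) implies (6).

Otherwise, consider the components with at most $\ell$ arms. There are at least $j/2$ of them. For such a component $P$, define

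$$f(z)=s\sum_{i\in P}\frac{z-\mu_i}{\|z-\mu_i\|},\qquad\text{with }0/0=0 .$$

Move each arm $m$ of the cluster that lies within $2D$ of $P$ by $f(\mu_m)$. The displacement is at most $\ell s\le D$.

Each summand is a subgradient of a convex function and is thus monotone. Keeping only the $i$th summand gives $\langle f(z)-f(\mu_i),z-\mu_i\rangle\ge s\|z-\mu_i\|$ for $i\in P$. So distances from $P$ to the other moved arms grow by at least $s$. The unmoved arms of the cluster remain at least $D$ away. This opens a cut of width at least $D$.

Each arm is moved for at most $\kappa$ components, so at least $j/4$ of these perturbations are alternatives. Hence $W\ge j/(4\kappa\ell^2s^2)$, which is (6).

By (3) and (6), the small slacks contribute at most $W\sum_j\min\{4,C_dM^2/j^3\}\le C_dM^{2/3}W$ to the sum in (4). This proves the first assertion.

**Step 5: The line.** In each cluster, build a *backbone* from the leftmost arm to the right end. From an arm $b$, step to the rightmost arm in $(\mu_b,\mu_b+D/4]$, or to the next arm on the right if that interval contains none. Two steps advance by more than $D/4$.

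For a nonfinal backbone arm $b$, let $s_b\in[\Delta,D)$ be $D$ minus its distance to the nearest arm strictly to its right. For an inner arm $m$, let $h_m$ be its distance to the nearer end of its cluster. Let $r_m$ be the least of the following numbers:

- $\gamma_m/4$;
- $h_m+D/4$, if $m$ is inner;
- $s_b/8$, for each backbone step $b\to b'$ with $m\in\{b,b'\}$.

Under displacements smaller than $r_m$, backbone steps stay shorter than $D-\Delta/2$. Every other arm stays less than $D/2$ from the interval spanned by its backbone. Inter-cluster distances stay above $D-\Delta/2$. So $(r_m^{-2})_m$ is $1$-feasible.

It remains to bound its cost. The first kind of radius costs at most $64W$, by (3).

For the second kind, moving $m\notin\{a_0,b_0\}$ to distance $D$ beyond the nearer end gives an alternative. With (3), every inner arm has $n_m\ge1/(4(h_m+D)^2)$. These radii also cost at most $64W$.

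For the third kind, push the cluster's arms in $(\mu_b,\mu_b+D)$ to $\mu_b+D$. This moves them by at most $s_b$ and opens a cut of width at least $D$. Each arm is moved for at most $8$ choices of $b$, so at most $16$ choices move $a_0$ or $b_0$. Therefore $\sum_bs_b^{-2}\le8W+16\Delta^{-2}\le72W$. ∎

## Appendix C. Proof of Lemma 1

Choose a point $p$ of the frame with largest first coordinate. Add a point $a_0$ at $p+e_1/2$, and add copies of $p+e_1/4$ until there are $M-1$ points. Give them all the label of $p$. This creates no contacts.

For a plain frame, set $\mu_v=\Lambda^2p_v$ and $D=\Lambda^2+1$.

For an alternating frame, set $\mu_v=(\Lambda^2p_v,\Lambda^{3/2}f_v)$ and $D^2=\Lambda^4+9\Lambda^3$, with $f_v\in\mathbb R^4$ chosen as follows. Points that are not joints get $f_v=0$. Even joints get $f_u=\Gamma(\vartheta_u)$ for distinct $\vartheta_u\in[0,2\pi)$, where

$$\Gamma(\vartheta)=(\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta).$$

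Let $v$ be an odd joint with struts to $u$ and $u'$. Expanding $-(1-\cos(\vartheta-\vartheta_u))(1-\cos(\vartheta-\vartheta_{u'}))$ gives a unit vector $\xi_v$ such that $\langle\xi_v,\Gamma(\vartheta)\rangle$ is maximal exactly at $\vartheta_u$ and $\vartheta_{u'}$. Set $f_v=\alpha_v\xi_v$, where $\alpha_v>0$ gives both struts length $D-s_{uv}$.

This requires $\|f_v-f_u\|^2=9+o(1)$. Since $\|\Gamma\|=\sqrt2$, a solution exists and lies in $[1,5]$ for large $\Lambda$. For any other even joint $u''$, the value $\|f_v-f_{u''}\|^2$ is larger by at least a positive constant independent of $\Lambda$. Contacts that are not struts thus have length $D+\Omega(\Lambda)$.

In both cases, pad with zero coordinates and add a last arm $b_0$ at $\mu_{a_0}+De_1$. As $\Lambda\to\infty$, the following hold.

- Each label is connected by steps of length at most $(1/2+o(1))D$.
- A strut $uv$ has length $D-s_{uv}$, and its direction tends to $p_v-p_u$.
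- All other pairs with different labels, and all pairs $(v,b_0)$ with $v\ne a_0$, have length $D+\Omega(\Lambda)$.

By (F3), this is an instance whose clusters are $\{b_0\}$ and the rest. Uniformly over bounded displacements $x$, a strut has perturbed length

$$D-s_{uv}+\langle x_v-x_u,\ p_v-p_u\rangle+o(1).\tag{7}$$

(a) Form $n$ by adding to $w$ the weight $1/M$ on every arm and $16/t^2$ on each of $a_0,b_0$. Suppose that $\mu+x\in\mathrm{Alt}(\mu)$ and $\|x\|_{n,M}<1$. All displacements are at most $\sqrt M$, and those of $a_0,b_0$ are at most $t/4$. Hence the large cluster has a cut of width at least $D-t/2$.

For large $\Lambda$, this cut respects the labels. By (7), the first $d_0$ coordinates of $x$ form a $t$-motion, contradicting the hypothesis. So $n$ is $M$-feasible.

(b) Given $|n|\le Q$, move the joints by the promised $y$, and move $b_0$ towards $a_0$ by $\zeta=\min\{1,1/(2\sqrt Q)\}$. By (7), the split defines a cut of width at least $D-o(1)\ge D-\zeta$. This is an alternative whose squared seminorm is at most $3/4$, so $n$ is not $q$-feasible. ∎

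## Appendix D. Proof of Theorem 3

We use two published facts.

- **Codes [14, Ch. 2].** There is $\gamma>0$ such that, for all large $m$ divisible by $4$, some binary linear code of length $m$ and minimum distance at least $\gamma m$ is defined by $3m/4$ parity checks. Each check involves four coordinates, and each coordinate lies in three checks. In particular, the dimension is at least $m/4$.
- **Routing [16].** Every permutation of the nodes of an $r\times r$ grid can be performed in $O(r)$ rounds, each of which exchanges the endpoints of some disjoint grid edges.

**Step 1: Chains.** The labels are $0,1,\dots,m$. Put $\ell=\lceil\sqrt m\rceil$. For every check $S$ and every odd-sized subset $O\subset S$, take a vertical *chain* of joints at heights $0,\dots,\ell$. Consecutive joints form struts of demand $1$. The even heights cycle through the labels $\{0\}\cup(S\setminus O)$, and the odd heights cycle through $O$.

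There are $6m$ chains. A chain with $O=\{i\}$ contains a strut between labels $0$ and $i$, so (F3) holds.

Normalize splits by $\sigma(0)=0$, and regard them as nonzero words in $\{0,1\}^m$. Any eight consecutive joints of a chain carry all five of its labels. So if $\sigma|_S$ is the indicator of $O$, the whole chain is active. Otherwise, it has at most six consecutive active struts.

**Step 2: Wiring.** Place the chains over distinct points of $(12\mathbb Z)^2$ in a square of side $O(\sqrt m)$. Beside each chain, put five vertical wires of height $\ell$, one per label, at horizontal offsets $(\pm4,0)$, $(0,\pm4)$ and $(4,4)$. Connect each joint horizontally to the wire of its label. Points with different labels are then more than $1$ apart, except for consecutive joints.

The wires end at distinct nodes of a square piece of $(4\mathbb Z)^2$ with side $O(\sqrt m)$. Choose a permutation that sends equal labels to consecutive nodes of a Hamiltonian path of this grid. Continue the wires upwards, using a slab of height $10$ for each routing round.

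In a slab, a wire that is not exchanged goes straight up. For an exchange of $p$ and $p+4e$, the wires pass at mid-height through $p+2e\pm e'$, where $e'$ is a horizontal unit vector orthogonal to $e$. At equal heights, any two wires are at least $4/\sqrt5>3/2$ apart. They move horizontally by less than $1/2$ per unit of height, so they stay more than $1$ apart. They also stay more than $1$ from the horizontal segments of other labels.

At the top, join equal labels along the Hamiltonian path. The total length is $O(m^{3/2})$. Placing points at spacing at most $1/2$ gives a plain frame in $\mathbb R^3$ with $O(m^{3/2})$ points.

**Step 3: $H_M=O(1)$.** Take $t=1/2$. Put weight $8/m$ on both ends of every chain. For each $i\in[m]$, add weight $8/(\gamma m)$ on both ends of one strut between labels $0$ and $i$.

If $\sigma$ violates a check, some chain is fully active. Summing (2) shows that the displacements of its ends differ by at least $\ell/2$. This costs at least $(8/m)\ell^2/8\ge1$.

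If $\sigma$ is a codeword, at least $\gamma m$ of the chosen struts are active, and each costs at least $1/(\gamma m)$. The total weight is $96+16/\gamma$, so Lemma 1(a) gives $H_M=O(1)$.

**Step 4: $H_1=\Omega(m)$.** Let $|n|\le m/1200$. Call a joint heavy if $n_v>1/72$. For each heavy joint, require $\sigma$ to vanish on the check of its chain. These are at most $288|n|<m/4$ linear conditions, so some nonzero codeword satisfies them.

For this codeword, chains containing heavy joints have no active struts. In each maximal run of active struts, move the successive joints upwards by $0,1,2,\dots$. This is a $0$-motion that fixes all heavy joints and has displacements at most $6$. Hence $\|y\|_{n,1}^2\le1/2$, and Lemma 1(b) gives $H_1\ge m/1200$.

Take $m=\Theta(M^{2/3})$ and apply (1). ∎

## Appendix E. Proof of Theorem 4

Fix $k\ge13$. Implied constants may depend on $k$. For a large integer $h$, put

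$$B=2^{\lfloor2h/3\rfloor},\qquad R=2\lceil4^{h/k}\rceil,\qquad\theta_l=3^{-\lceil l/k\rceil}/\sqrt k .$$

As $h\to\infty$, both $R\theta_h$ and $R^{k-8}/B$ tend to infinity. Steps 1–4 build an alternating frame, and Steps 5–7 analyze it.

**Step 1: Centres and spokes.** We find $a\in[R,2R]$ and points $o_1,\dots,o_B$ in the simplex with vertices $z_j=ae_j\in\mathbb R^k$, such that:

- all barycentric coordinates of each $o_i$ lie in $(0,2/k]$;
- each *spoke* $[o_i,z_j]$ has even integer length in $[R,2R]$;
- spokes with no common endpoint are more than $10$ apart.

Take even integers $r_1,\dots,r_k\in[R,(1+\eta)R]$, where $\eta=\eta(k)>0$ is small. Let $U$ be the mean of the $r_j^2$, and let $V=\sum_j(r_j^2-U)^2$. Let $a^2$ be the larger root of $(1-1/k)a^2+V/(4a^2)=U$, and put

$$\beta_j=\frac1k-\frac{r_j^2-U}{2a^2}.$$

Then $\sum_j\beta_j=1$ and $\|\beta\|^2=1/k+V/(4a^4)$, so $\|a\beta-z_j\|=r_j$. For small $\eta$, we have $a\in[R,2R]$ and $\beta_j\in(0,2/k]$.

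The integers $\sum r_j^2$ and $\sum r_j^4$ determine $a$, and they take $O(R^6)$ pairs of values. Hence $\Omega(R^{k-6})$ tuples share one value of $a$. The corresponding points are at least $2$ apart.

Suppose that, for two such points $o,o'$ and some $j\ne j'$, the point $z_{j'}+t(o'-z_{j'})$ with $t\in[0,1]$ lies within $10$ of $[o,z_j]$. The $j'$th coordinate is at most $2a/k$ on $[o,z_j]$, so $t\ge1/3$. Thus $o'$ is within $30$ of the plane through $o,z_j,z_{j'}$. Each $o$ therefore conflicts with $O(R^2)$ other points, and a greedy choice leaves $\Omega(R^{k-8})\ge B$ of them.

In particular, $o_i$ is more than $10$ from all spokes of other centres.

**Step 2: Binary trees.** Work in $\mathbb R^k\times\mathbb R^k$, with the simplex in the first factor. For each ordered pair $j\ne j'$, let $\nu=(e_j-e_{j'})/\sqrt2$ and attach a binary tree to $z_j$.

Its edges are indexed by strings $\omega\in\{\pm1\}^r$ of *depth* $r=0,\dots,h$. The edge $\emptyset$ starts at $z_j$, and the edges $\omega\pm$ start where $\omega$ ends. Edge $\omega$ has length $R$ and points along

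$$A_\omega=\Big(\nu,\ \sum_{l\le r}\omega_l\theta_l\,e_{l\bmod k}\Big),$$

with residues taken in $[k]$. The second component has norm at most $1/2$, and

$$A_\omega=\tfrac12(A_{\omega+}+A_{\omega-}).\tag{8}$$

We check that any two spokes or tree edges without a common endpoint are more than $10$ apart.

Within one tree, measure height along $(\nu,0)$. Each edge gains height at least $R/2$, which settles the case of an ancestor and a descendant. Suppose instead that two branches first differ in sign $l$. Above their branching point, their slopes in coordinate $l\bmod k$ differ, with a fixed sign, by at least

$$2\theta_l-2\theta_l\big(\tfrac13+\tfrac19+\cdots\big)=\theta_l .$$

Two points on nonadjacent edges whose heights differ by at most $10$ are thus at distance at least $\theta_l(R/2-10)-5>10$.

For different trees and for spokes, use the first factor. Coordinate $j$ is at least $a$ on the trees at $z_j$. It is at most $2a/k$ on trees and spokes at other vertices. Beyond the first edge of tree $(j,j')$, coordinate $j'$ is below $-R/3$. It is nonnegative on the other trees at $z_j$ and on all spokes. This covers the remaining cases.

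**Step 3: Joints and labels.** For $i\in[B]$, let $\mathcal T_i$ consist of the $k$ spokes of $o_i$ and a copy of every binary tree. Subdivide all edges into unit struts. Identify the copies in $\mathcal T_i$ and $\mathcal T_{i'}$ of a tree edge of depth $r$, including its endpoints, whenever

$$i\equiv i'\pmod{2^{h-r}}.$$

If two edges are identified, so are their descendants. All the $\mathcal T_i$ have the same $k(k-1)2^h$ leaves. Each binary tree retains at most $2^h$ edge copies at each depth.

A joint is even or odd according to its distance from $o_i$ along $\mathcal T_i$. All edge endpoints are even. The labels are $0,\dots,B$. Even joints get label $0$ and odd joints get label $B$, with one exception: on each spoke of $o_i$, the joints at distance $0,1,2$ from $o_i$ get labels $i-1,\,i,\,i-1$. The first two struts of each spoke have demand $1$. All other struts of $\mathcal T_i$ have demand $0$.

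Next put $\ell=\lceil\sqrt B\rceil$. For $i=2,\dots,B$, add a *guard chain* of $4\ell$ struts along $\{(o_i,0)\}\times[2,4\ell+2]$, using one new coordinate. Its labels repeat the pattern $i-1,\,i,\,i-1,\,0$, and its even joints are those labelled $i-1$. Struts at label $i$ have demand $1$, and struts at label $0$ have demand $0$.

There are $O(hR2^h+B^{3/2})=O(hR2^h)$ joints. Condition (F3) holds, and every odd joint has two struts of equal demand.

We verify that (F2) holds for the joints and that contacts have opposite parities. Guard chains are at least $2$ from everything else. By Step 2, only edges with a common geometric endpoint need checking. On them, joints of opposite parity have different integer distances from that endpoint, so they are at least $1$ apart.

If two joints have equal parity and different labels, one is within $2$ of some $o_i$. The other is then either more than $8$ away or on a spoke of $o_i$. In the latter case, their distances from $o_i$ differ by at least $2$.

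**Step 4: Wiring.** Choose $\alpha_0,\dots,\alpha_B\in\mathbb R^k$ of norm at most $R$ and at mutual distance at least $2$. Add $k+1$ coordinates. From each joint $p$ of label $i$, draw the segment $\{(p,t\alpha_i,tR):0\le t\le1\}$. Join the upper ends for label $i$ by a minimum spanning tree in the flat $\mathbb R^{2k+1}\times\{(\alpha_i,R)\}$.

Segments with different labels are at least $1$ apart, with equality only at joints. A point of flat $i$ and a point of label $i'\ne i$ have squared distance at least

$$\min_{t\in[0,1]}\big(\|\alpha_i-t\alpha_{i'}\|^2+(1-t)^2R^2\big)\ge\tfrac12\|\alpha_i-\alpha_{i'}\|^2\ge2 .$$

The joints of each label are connected by steps of length $O(hR)$. Discretizing the wires thus gives an alternating frame in $\mathbb R^{3k+2}$ with $O(h^2R^22^h)$ points.

**Step 5: $H_M=O(h^2R^2)$.** Take $t=1/(8hR)$. Put weight $2/B$ on both ends of each guard chain and weight $4\cdot2^{-h}$ on each leaf. The total is at most $4+4k^2$. Consider a $t$-motion, with its split normalized by $\sigma(0)=0$.

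*Case 1:* $\sigma(i-1)=1$ and $\sigma(i)=0$ for some $i$. Then guard chain $i$ is fully active. The displacements of its ends differ by at least $2\ell-4\ell t\ge\ell$, which costs at least $\ell^2/B\ge1$.

*Case 2:* Otherwise, $\sigma$ is the indicator of $\{i,\dots,B\}$ for some $i\in[B]$, and all of $\mathcal T_i$ is active. Let $\beta$ be the barycentric coordinates of $o_i$. Orient $\mathcal T_i$ away from $o_i$, and give each strut the vector

$$F=\begin{cases}\beta_j(z_j-o_i)/a&\text{on spoke }j,\\[2pt] \sqrt2\,\beta_j\beta_{j'}2^{-r}A_\omega&\text{on edge $\omega$ of depth $r$ in tree }(j,j').\end{cases}$$

Each $F$ is a positive multiple of its strut's direction. Incoming and outgoing vectors balance at every joint other than a leaf. This follows from (8), from $\sum_j\beta_j(z_j-o_i)=0$, and from $z_j-o_i=\sum_{j'}\beta_{j'}(z_j-z_{j'})$.

The norms $\|F\|$ sum to at least $1$ over the struts of demand $1$, and to at most $4hR$ over all struts. Multiply (2) by $\|F\|$ and sum over $\mathcal T_i$. The interior terms cancel, leaving

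$$\sum_{v\text{ leaf}}\langle F_v,y_v\rangle\ge1-4hRt=\tfrac12,$$

where $F_v$ belongs to the strut entering $v$. Since $\sum_{v\text{ leaf}}\|F_v\|^2\le2^{-h}$, the Cauchy–Schwarz inequality gives $\sum_{v\text{ leaf}}\|y_v\|^2\ge2^h/4$. The cost is again at least $1$.

Lemma 1(a) now gives $H_M=O(h^2R^2)$.

**Step 6: $H_q$ is large.** Let

$$|n|\le Q:=\frac{\min\{B,\ 2^h/q\}}{64R^2}.$$

A joint is *private to $i$* if it lies on guard chain $i$, or in $\mathcal T_i$ and in no other $\mathcal T_{i'}$. All other joints are *shared*. Call a shared joint *heavy* if $n_v>1/(4qR^2)$. There are at most $2^h/16$ heavy joints. A leaf is *blocked for $i$* if its path from $o_i$ in $\mathcal T_i$ contains a heavy joint.

Choose $i$ uniformly from $[B]$. A shared joint at the start or in the interior of an edge of depth $r$ belongs to $\mathcal T_i$ with probability $2^{r-h}$. It has at most $2^{h-r+1}$ leaves below it. A leaf blocks only itself. So the expected number of blocked leaves is at most $2^h/8$. The expected weight private to $i$ is at most $1/(64R^2)$.

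By Markov's inequality, some $i$ has at most $2^h/2$ blocked leaves and private weight at most $1/(4R^2)$. Use the split that equals $1$ exactly on $\{i,\dots,B\}$.

In each binary tree of $\mathcal T_i$, define numbers $\phi_\omega\in[0,8]$ as follows. At depth $h$, put $\phi_\omega=0$ for blocked leaves, and give the others a common value that makes the average $4$. At smaller depths, put $\phi_\omega=\frac12(\phi_{\omega+}+\phi_{\omega-})$. Then $\phi_\emptyset=4$.

We choose displacements so that every joint on edge $\omega$ of $\mathcal T_i$, including its endpoints, satisfies

$$\langle y_v,A_\omega\rangle=\phi_\omega.\tag{9}$$

- At interior joints and leaves, take $y_v=\phi_\omega A_\omega/\|A_\omega\|^2$.
- Where $\omega$ branches into edges of depth $l$, take $y_v=(\xi'\nu,\ \xi e_{l\bmod k})$. Here $\xi=(\phi_{\omega+}-\phi_{\omega-})/(2\theta_l)$, and $\xi'$ is chosen to satisfy (9) for $\omega$. Then (9) also holds for $\omega\pm$.
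- At $z_j$, take $y_v=(4\sqrt2\,e_j,0)$. Its component along the spoke is at least $4(1-\beta_j)\ge2$.

Keep $o_i$ fixed. Along each spoke, move the first interior joint outwards by $1$ and the other interior joints by $2$. In guard chain $i$, each maximal active run has two struts, and we move its three joints along the chain by $0,1,2$. Keep all remaining joints fixed.

We check (2) with $t=0$. It holds by construction on $\mathcal T_i$ and on guard chain $i$, and these contain all active struts of demand $1$. Any other strut that meets $\mathcal T_i$ is the last strut of another copy of some edge $\omega$. By (9), the left side of (2) there equals $\phi_\omega/\|A_\omega\|\ge0$. All remaining struts have fixed endpoints. So $y$ is a $0$-motion.

All displacements are at most $8+6/\theta_h\le R$. Every leaf below a heavy joint of $\mathcal T_i$ is blocked, so heavy joints do not move. Separating private from shared joints gives

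$$\|y\|_{n,q}^2\le R^2\cdot\frac1{4R^2}+q\cdot\frac{R^2}{4qR^2}=\frac12 .$$

By Lemma 1(b), $H_q\ge Q$. One large $\Lambda$ serves all $q\in[M]$.

**Step 7: Choice of $h$.** Take the largest $h$ for which the bound $O(h^2R^22^h)$ of Step 4 is at most $M-2$. Then $2^h=\Omega(M/(h^2R^2))$, $R=O(M^{2/k})$ and $h=O(\log M)$. Lemma 1 applies for $d\ge3k+6$. For large $M$, Steps 5 and 6 give

$$\frac{T_q}{T^*}=\Omega\!\left(\frac{\min\{B,2^h/q\}}{h^2R^4}\right)=\Omega\!\left(\frac{\min\{M^{2/3},M/q\}}{h^4R^6}\right).$$

Since $h^4R^6=o(M^{13/k})$, the theorem follows. ∎
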